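\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{\bf Sharp Robustness Bounds for Generalized Power Posteriors under Huber Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized power prior of Kimura and Bondell borrows historical data through a weight $\xi$ and a divergence parameter $\alpha$.
Their robustness theorem bounds the total variation distance between the posteriors that do and do not model Huber contamination of the current data.
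That bound is infinite for every baseline prior with full support.
We determine the actual size of the distance.
In the Gaussian model, we prove a finite-sample bound that holds for every contaminating distribution and simultaneously for all $(\alpha,\xi)$, including data-driven and hierarchical choices.
For a proportion $\epsilon$ of outliers shifted by $\Delta$ standard deviations, with $n$ current and $n_0$ historical observations, the expected distance has exact order $\min\{1,\epsilon(\sqrt n+n\Delta)/\sqrt{n+\kappa n_0}\}$ whenever $n\epsilon\ge1$ or $\Delta\le\sqrt n$.
Here $\kappa\in\{0,\xi,1\}$ is determined by the signs of $1+\alpha$ and of the entropy of the model, which is assumed nonzero.
We also find the limiting value of the distance in general exponential families.
\end{abstract}

\section{Introduction}
Historical data are most valuable when the current study is small, and a small study is also where a few aberrant observations do the most harm.
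An analyst who borrows information should therefore know how much contamination the posterior can absorb, and whether borrowing increases that amount.
The power prior of \citet{ic} discounts the historical likelihood by an exponent $\xi$, and its posterior is a Kullback--Leibler barycenter of the no-borrowing and full-borrowing posteriors \citep{ics}.
\citet{kb} replaced this divergence by Amari's $\alpha$-divergence and proposed $\alpha$ as a robustness parameter.

Their main guarantee, Theorem~2 of \citet{kb}, bounds the effect of Huber contamination in total variation.
The bound depends on the extreme values of a likelihood ratio over the whole parameter space.
It is infinite on the real line, and on a fixed interval it is informative only when the expected number of outliers stays bounded.
We replace it by matching upper and lower bounds.
They show that, for a fixed shift, the effect of contamination vanishes exactly when the expected number of outliers is $o(\sqrt{n+\kappa n_0})$.

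\paragraph{Contributions.}
\begin{itemize}
\item {\bf Uniform robustness.}
In the Gaussian model of any fixed dimension, we bound the expected supremum of the distance over all $\alpha\in\R$ and $\xi\in[0,1]$, and over a larger class of borrowing rules.
The contaminating distribution is arbitrary, and the bound is $O(\sqrt n\,\epsilon)$ when it has a finite mean (Theorem~\ref{thm:uniform}).
\item {\bf Exact order.}
In the location shift model of \citet{kb}, we obtain two-sided finite-sample bounds with constants free of $n$, $n_0$, $\epsilon$ and the shift (Theorem~\ref{thm:order}).
\item {\bf Exact limit.}
We find the limit of the distance in exponential families (Theorem~\ref{thm:limit}).
It depends on $\alpha$ only through the sign of $1+\alpha$.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:background} recalls the existing bound and related work.
Sections~\ref{sec:general} and~\ref{sec:examples} introduce the class of priors that we treat.
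Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} describes what remains open.
The supplementary material contains all proofs.

\section{Background}
\label{sec:background}
Let $\{f_\theta\}$ be a family of positive densities and $\pi_0$ a baseline prior.
Write $D=\{X_1,\dots,X_n\}$ for the current data, $D_0=\{Y_1,\dots,Y_{n_0}\}$ for the historical data, and $L_0(\theta)=\prod_j f_\theta(Y_j)$.

\begin{definition}[Generalized power prior \citep{kb}]
For $\alpha\in\R$, $\xi\in[0,1]$ and $z=(1+\alpha)/2$, let
\[
\psi_{\alpha,\xi}(u)=(1-\xi+\xi u^z)^{1/z}\quad(z\ne0),\qquad \psi_{-1,\xi}(u)=u^\xi .
\]
The generalized power prior is proportional to $\pi_0(\theta)\psi_{\alpha,\xi}(L_0(\theta))$.
\end{definition}
The resulting posterior is a power mean of two pseudo-posteriors, the form that \citet{amari} identified for $\alpha$-divergence barycenters.
The ordinary power prior is the case $\alpha=-1$.

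\begin{definition}[Contamination model \citep{huber}]
Let $\epsilon\in[0,1/2]$ and let $Q$ be a distribution with density $q$.
All observations are independent, with $X_i\sim(1-\epsilon)f_{\theta_0}+\epsilon q$ and $Y_j\sim f_{\theta_0}$.
The contaminated and nominal likelihoods are
\[
L(\theta)=\prod_{i=1}^n\{(1-\epsilon)f_\theta(X_i)+\epsilon q(X_i)\},\qquad L^F(\theta)=\prod_{i=1}^n f_\theta(X_i).
\]
In the \emph{Gaussian model}, $f_\theta$ is the density of $\N(\theta,\sigma^2I_d)$ with $\sigma$ known.
In the \emph{location shift model}, also $Q=\N(\theta_H,\sigma^2I_d)$, and we put $\Delta=|\theta_H-\theta_0|/\sigma$.
\end{definition}
Let $T_{\alpha,\xi}$ be the total variation distance between the generalized power posteriors computed from $L$ and from $L^F$.
This is $\TV(g^*(\cdot;P_H),g^*(\cdot;P))$ in the notation of \citet{kb}.

\begin{theorem}[{\citealp[Theorem 2]{kb}}]
\label{thm:kb}
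In the location shift model with $d=1$ and $z>0$,
\[
T_{\alpha,\xi}\le\frac12\Bigl[\Bigl(\frac{\sup R}{\inf R}\Bigr)^{1/z}-1\Bigr],\qquad
R=\frac{(1-\xi)(L\pi_0)^z+\xi(LL_0\pi_0)^z}{(1-\xi)(L^F\pi_0)^z+\xi(L^FL_0\pi_0)^z}.
\]
\end{theorem}
Cancelling common factors gives $R^{1/z}=L/L^F$, so this bound does not depend on $\alpha$, $\xi$ or $D_0$.
If $\epsilon>0$, then $L$ is bounded away from zero while $L^F(\theta)\to0$ as $|\theta|\to\infty$.
The bound is therefore infinite whenever $\pi_0$ has full support.

Restricting $\theta$ to a fixed interval around $\theta_0$ helps little.
For a fixed nonzero shift and $n\epsilon\to\infty$, the oscillation of $\ln(L/L^F)$ on the interval is at least of order $n\epsilon$, by \eqref{eq:h} below.
The same obstacle applies to the sharp oscillation inequality of \citet{cf}.
The stability bounds of \citet{sprungk} measure the perturbation under the prior and divide by the evidence, so they deteriorate as the posterior concentrates.

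The scale $\epsilon\asymp n^{-1/2}$ is familiar from the asymptotic theory of shrinking neighborhoods \citep{rieder}.
It is also suggested by Bernstein--von Mises theorems under misspecification \citep{kv} and for the ordinary power prior with $n_0/n$ fixed \citep{oliveira}.
Those results are asymptotic and do not treat the priors with $\alpha\ne-1$.
Another line of work obtains robustness by changing the likelihood \citep{md,bb,fujisawa}.
Here we keep the posterior of \citet{kb} as it is.

\section{Generalization}
\label{sec:general}
Our uniform bound uses only two properties of $\psi_{\alpha,\xi}$.

\begin{definition}[Borrowing function]
A function $\psi:(0,\infty)\to(0,\infty)$ is a borrowing function if $\psi(u)$ is nondecreasing and $\psi(u)/u$ is nonincreasing.
Let $\Psi$ be the set of these functions.
For $\psi\in\Psi$, put
\[
g_\psi\propto L\,\psi(L_0)\,\pi_0,\qquad g^F_\psi\propto L^F\psi(L_0)\,\pi_0,\qquad T_\psi=\TV(g_\psi,g_\psi^F).
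\]
\end{definition}
The two conditions place $\psi$ between no borrowing, $\psi(u)=1$, and full borrowing, $\psi(u)=u$.
The class $\Psi$ is closed under positive mixtures and under rescaling of the argument.

\section{Examples}
\label{sec:examples}
\begin{example}[Generalized power priors]
The derivative of $\ln\psi_{\alpha,\xi}(u)$ with respect to $\ln u$ is $\xi u^z/(1-\xi+\xi u^z)\in[0,1]$.
Hence $\psi_{\alpha,\xi}\in\Psi$ for every $\alpha$ and $\xi$.
\end{example}

\begin{example}[Hierarchical priors]
Integrating out a prior on $(\alpha,\xi)$, as in the survival analysis of \citet{kb}, gives a mixture of the functions $\psi_{\alpha,\xi}$.
The normalized power prior \citep{duan} is also such a mixture, with weights that depend on $D_0$.
\end{example}

\begin{example}[Data-driven tuning]
If $(\hat\alpha,\hat\xi)$ is any function of $(D,D_0)$, then $T_{\hat\alpha,\hat\xi}\le\sup_{\psi\in\Psi}T_\psi$.
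\end{example}

\section{Theory}
\label{sec:theory}

\subsection{Uniform Robustness against Outliers}
The finite-sample results use the following condition, which Gaussian, Laplace and Student priors satisfy.

\begin{assumption}[Baseline prior]
\label{as:prior}
The prior $\pi_0$ is a bounded probability density on $\R^d$ and is bounded below by a positive multiple of a Gaussian density.
\end{assumption}

Let $S$ be the unobserved set of indices drawn from $Q$.
Put $K=|S|$ and $V=\sum_{i\in S}(X_i-\theta_0)/\sigma$.

\begin{theorem}[Uniform robustness]
\label{thm:uniform}
In the Gaussian model under Assumption~\ref{as:prior}, there is a constant $C=C(d,\sigma,\theta_0,\pi_0)$ such that, for all $n,n_0\ge1$, all $\epsilon\in[0,1/2]$ and all $Q$,
\begin{align*}
\E\sup_{\psi\in\Psi}T_\psi
&\le C\,\E\min\Bigl\{1,\frac{|V|}{\sqrt n}+\frac Kn\Bigr\}\\
&\le C\epsilon\Bigl[1+\E_{X\sim Q}\min\Bigl\{n,\frac{\sqrt n\,|X-\theta_0|}{\sigma}\Bigr\}\Bigr].
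\end{align*}
\end{theorem}
The main tool is a deterministic comparison, Lemma~\ref{lem:compare}.
It bounds a ratio of Gaussian integrals weighted by $\psi(L_0)$ by the sum of the same ratio under no borrowing and under full borrowing.
This is why the supremum can be taken inside the expectation.

Theorem~\ref{thm:kb} uses unnormalized pseudo-posteriors.
Let $\bar T_{\alpha,\xi}$ be the analogue of $T_{\alpha,\xi}$ when each pseudo-posterior is normalized before the power mean is formed.

\begin{corollary}
\label{cor:normalized}
The bounds of Theorem~\ref{thm:uniform} also hold for $\E\sup_{\alpha,\xi}\bar T_{\alpha,\xi}$.
\end{corollary}

\subsection{Exact Order of the Sensitivity}
Let $\Ent=-\E\ln f_{\theta_0}(Y_1)$ be the entropy of the clean model.
In the Gaussian model, $\Ent=\frac d2\ln(2\pi e\sigma^2)$.

\begin{definition}[Effective sample size]
For $\Ent\neq0$, let $N=n+\kappa n_0$, where
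\[
\kappa=\begin{cases}
\xi,&\alpha=-1\text{ or }\xi\in\{0,1\},\\
0,&0<\xi<1\text{ and }(1+\alpha)\Ent>0,\\
1,&0<\xi<1\text{ and }(1+\alpha)\Ent<0.
\end{cases}
\]
\end{definition}

\begin{theorem}[Exact order]
\label{thm:order}
Consider the location shift model under Assumption~\ref{as:prior}, with $\Ent\ne0$.
Fix $\alpha\in\R$ and $\xi\in[0,1]$, and put
\begin{equation}
\label{eq:B}
B=\frac{\epsilon(\sqrt n+n\Delta)}{\sqrt N}.
\end{equation}
There are constants $c,C>0$, depending only on $(d,\sigma,\theta_0,\pi_0,\alpha,\xi)$, such that for all $n,n_0\ge1$, $\epsilon\in[0,1/2]$ and $\theta_H$:
\begin{enumerate}
\item[(i)] $\E T_{\alpha,\xi}\le C\min\{1,B\}$;
\item[(ii)] $\E T_{\alpha,\xi}\ge c\min\{1,B\}$, provided $n\epsilon\ge1$ or $\Delta\le\sqrt n$.
\end{enumerate}
\end{theorem}
Some condition is needed in (ii), because Theorem~\ref{thm:uniform} gives $\E T_{\alpha,\xi}\le Cn\epsilon$ however large $\Delta$ is.
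The case $\xi=0$ shows that the rate $\sqrt n\,\epsilon$ in Theorem~\ref{thm:uniform} is optimal.
The case $\Delta=0$ shows that the distance does not vanish with the shift, contrary to the limiting statement in Theorem~2 of \citet{kb}.
The next corollary is immediate from Theorem~\ref{thm:order}.

\begin{corollary}[Tolerable contamination]
In the setting of Theorem~\ref{thm:order}, fix $\theta_H\ne\theta_0$ and let $n\to\infty$, with $n_0$ and $\epsilon$ depending arbitrarily on $n$.
Then $\E T_{\alpha,\xi}\to0$ if and only if $n\epsilon=o(\sqrt{n+\kappa n_0})$.
\end{corollary}

\subsection{Asymptotic Analysis in Exponential Families}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Exact limit]
\label{thm:limit}
Let $\{f_\theta\}$ be a minimal exponential family in its natural parameter, with open parameter space $\Theta\subset\R^d$ and with $\Ent$ finite and nonzero.
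Let $\tau=I(\theta_0)^{-1/2}\nabla_\theta\ln f_\theta|_{\theta=\theta_0}$, where $I$ is the Fisher information.
Suppose that $\pi_0$ is a bounded probability density, continuous and positive at $\theta_0$.
Fix $\alpha$, $\xi$ and a distribution $Q$ with $\E_Q|\tau|^2<\infty$, and put $\Delta=|\E_Q\tau|$.
If $n,n_0\to\infty$ and $\epsilon\to0$, at any relative rates, then
\[
T_{\alpha,\xi}=2\Phi\Bigl(\frac{n\epsilon\Delta}{2\sqrt{n+\kappa n_0}}\Bigr)-1+o_P(1).
\]
\end{theorem}

\begin{remark}[Role of $\alpha$]
Let $0<\xi<1$.
Theorem~\ref{thm:limit} covers Bernoulli and categorical data with Beta and Dirichlet priors, where always $\Ent>0$.
In these models every $\alpha>-1$ has the limiting sensitivity of no borrowing, and every $\alpha<-1$ has that of full borrowing.
For continuous data, a change of units can change the sign of $\Ent$ and exchange the two cases.
A related dependence on multiplicative constants is known for the joint power prior \citep{duan,nbs}.
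\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have found the order and the limiting value of the distance studied in the robustness theorem of \citet{kb}.
In the Gaussian model, no borrowing rule in $\Psi$, however it is tuned, worsens the rate $\sqrt n\,\epsilon$.
For fixed $(\alpha,\xi)$, clean historical data improve that rate by the factor $\sqrt{n/(n+\kappa n_0)}$.

Some questions remain open.
We have only upper bounds when $\Ent=0$, and when $n\epsilon<1$ and $\Delta>\sqrt n$ hold together.
The finite-sample bounds are limited to the Gaussian model, and their constants depend on the dimension.
Contamination of the historical sample is not treated.

\begin{thebibliography}{99}
\bibitem[Amari(2007)]{amari} Amari, S. (2007). Integration of stochastic models by minimizing $\alpha$-divergence. \emph{Neural Computation} 19, 2780--2796.
\bibitem[Baraud and Birg\'e(2020)]{bb} Baraud, Y. and Birg\'e, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. \emph{Ann. Statist.} 48, 3699--3720.
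\bibitem[Box and Tiao(1968)]{bt} Box, G. E. P. and Tiao, G. C. (1968). A Bayesian approach to some outlier problems. \emph{Biometrika} 55, 119--129.
\bibitem[Cohen and Fausti(2023)]{cf} Cohen, S. N. and Fausti, E. (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.
\bibitem[Duan et~al.(2006)]{duan} Duan, Y., Ye, K. and Smith, E. P. (2006). Evaluating water quality using power priors to incorporate historical information. \emph{Environmetrics} 17, 95--106.
\bibitem[Fujisawa et~al.(2026)]{fujisawa} Fujisawa, M., Adachi, M. and Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.
\bibitem[Huber(1964)]{huber} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem[Ibrahim and Chen(2000)]{ic} Ibrahim, J. G. and Chen, M.-H. (2000). Power prior distributions for regression models. \emph{Statist. Sci.} 15, 46--60.
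\bibitem[Ibrahim et~al.(2003)]{ics} Ibrahim, J. G., Chen, M.-H. and Sinha, D. (2003). On optimality properties of the power prior. \emph{J. Amer. Statist. Assoc.} 98, 204--213.
\bibitem[Kimura and Bondell(2025)]{kb} Kimura, M. and Bondell, H. (2025). Generalized power priors for improved Bayesian inference with historical data. arXiv:2505.16244.
\bibitem[Kleijn and van der Vaart(2012)]{kv} Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electron. J. Stat.} 6, 354--381.
\bibitem[Miller and Dunson(2019)]{md} Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. \emph{J. Amer. Statist. Assoc.} 114, 1113--1125.
\bibitem[Neuenschwander et~al.(2009)]{nbs} Neuenschwander, B., Branson, M. and Spiegelhalter, D. J. (2009). A note on the power prior. \emph{Stat. Med.} 28, 3562--3566.
\bibitem[Oliveira et~al.(2026)]{oliveira} Oliveira, Y., Braga, E., Chen, X., Mesquita, D., Ibrahim, J. and Carvalho, L. M. (2026). Variational approximations for the normalised power prior. arXiv:2612.27417.
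\bibitem[Rieder(1994)]{rieder} Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\bibitem[Sprungk(2020)]{sprungk} Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36, 055015.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Auxiliary Results}

\subsection{Notation and General Lemmas}
After an affine change of parameter, $\theta_0=0$ and $f_\theta/f_0=\exp\{\theta^\top\tau-\Xi(\theta)\}$, where $\Xi$ is convex and $\Xi(\theta)=|\theta|^2/2+o(|\theta|^2)$ at $0$.
In the Gaussian model we standardize the observations too, so that $\tau(x)=x$ and $\Xi(\theta)=|\theta|^2/2$.
The likelihood $L_0$ always keeps its values in the original units.

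Put $k=n-K$, $t=\sum_{i\notin S}\tau(X_i)$ and $V=\sum_{i\in S}\tau(X_i)$.
Define
\[
\Lambda=\frac{L}{L(0)},\qquad \Lambda^F=\frac{L^F}{L^F(0)},\qquad
\Lambda_S=e^{\theta^\top t-k\Xi(\theta)},\qquad A=\theta^\top V-K\Xi(\theta),
\]
so that $\Lambda^F=\Lambda_Se^A$.
Let $\E_D$ denote expectation given $(D,D_0)$, and $\E_S$ expectation given $(S,(X_i)_{i\in S})$.
Note that $\E_S\Lambda_S=1$.
Write $\omega(\theta)=\min\{|\theta|^2,1\}$.
Since $\pi_0$ is bounded and integrable, for each $c>0$ there is a $C$ with
\begin{equation}
\label{eq:volume}
\int e^{-cm\omega}\pi_0\le Cm^{-d/2}\qquad(m\ge1).
\end{equation}
Constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p(\Prob)$ norm.
Suprema over $\Psi$ are measurable: after normalizing $\psi(1)=1$ we have $\psi(u)\le\max\{1,u\}$, and dominated convergence reduces them to a countable dense family.

The first lemma uses the expansion over outlier sets of \citet{bt}, in the form of the usual missing-data identity.

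\begin{lemma}
\label{lem:basic}
Given the data, the events $\{i\in S\}$ are independent with probabilities $\rho(X_i)$, where $\rho=\epsilon q/\{(1-\epsilon)f_0+\epsilon q\}$.
Moreover,
\[
\Lambda=\E_D\Lambda_S,\qquad
T_\psi\le U_\psi:=\frac{\int|\Lambda-\Lambda^F|\psi(L_0)\pi_0}{\int\Lambda^F\psi(L_0)\pi_0}.
\]
\end{lemma}
\begin{proof}
The first claim is Bayes' rule.
It gives $\E_D\Lambda_S=\prod_i\{(1-\rho)f_\theta/f_0+\rho\}(X_i)=\Lambda$.
For positive integrable functions $a,b$,
\[
\int\Bigl|\frac a{\int a}-\frac b{\int b}\Bigr|\le\frac{\int|a-b|+|\int a-\int b|}{\int b}\le\frac{2\int|a-b|}{\int b},
\]
which proves the inequality.
\end{proof}
We write $\hat V=\E_DV=\sum_i\rho(X_i)\tau(X_i)$.
The next lemma is the standard testing argument \citep[Chapter 10]{vdv}.

\begin{lemma}
\label{lem:test}
Let $\varphi$ be a bounded $\R^d$-valued statistic with $|\int\varphi(f_\theta-f_0)|^2\ge c\,\omega(\theta)$ on a set $\Theta'$.
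For each $\gamma>0$ there is an event $\mathcal A$, determined by $D$, such that $\Prob(\mathcal A)\ge1-\gamma$ and
\[
\E[\Lambda(\theta)\one_{\mathcal A}]\le C_\gamma e^{-c_1n\omega(\theta)}\qquad(\theta\in\Theta').
\]
The constants do not depend on $n$, $\epsilon$ or $Q$.
\end{lemma}
\begin{proof}
Let $\bar\varphi$ be the sample mean, and $m(\theta)$ its expectation under $(1-\epsilon)f_\theta+\epsilon q$.
Since $\epsilon\le1/2$, we have $|m(\theta)-m(0)|^2\ge c\,\omega(\theta)/4$.
Take $\mathcal A=\{|\bar\varphi-m(0)|\le M/\sqrt n\}$, with $M$ chosen by Chebyshev's inequality.
The expectation in the lemma is the probability of $\mathcal A$ under the parameter $\theta$.
By Hoeffding's inequality in each coordinate, it is at most
$2d\exp\{-c'(\sqrt n|m(\theta)-m(0)|-M)_+^2\}$.
Finally, use $(x-M)_+^2\ge x^2/2-M^2$ for $x\ge0$.
\end{proof}

\subsection{Gaussian Lemmas}
In the rest of this section the model is Gaussian.
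Assumption~\ref{as:prior} gives $c_0e^{-\lambda|\theta|^2/2}\le\pi_0\le C_0$ for some positive constants.
We have
\[
L_0(\theta)=\bar L_0e^{-n_0|\theta-y|^2/2},
\]
where the historical mean $y\sim\N(0,I_d/n_0)$ is independent of $\bar L_0=\max L_0$.
For $m>0$, define
\[
Z_m^\psi(s)=\int e^{\theta^\top s-m|\theta|^2/2}\psi(L_0(\theta))\,d\theta,\qquad
Z_m(s)=(2\pi/m)^{d/2}e^{|s|^2/2m}.
\]
Thus $Z_m$ is the case $\psi\equiv1$.

\begin{lemma}[Comparison]
\label{lem:compare}
For all $\psi\in\Psi$, $0<m\le\nu$ and $s,s'\in\R^d$,
\[
\frac{Z^\psi_m(s')}{Z^\psi_\nu(s)}\le\frac{Z_m(s')}{Z_\nu(s)}+\frac{Z_{m+n_0}(s'+n_0y)}{Z_{\nu+n_0}(s+n_0y)}.
\]
\end{lemma}
\begin{proof}
Write $\psi(L_0(\theta))=w(|\theta-y|)=L_0(\theta)\tilde w(|\theta-y|)$.
By the definition of $\Psi$, the function $w$ is nonincreasing and $\tilde w$ is nondecreasing.
With $\zeta\sim\N(0,I_d)$, completing the square gives
\begin{align*}
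\frac{Z_\nu^\psi(s)}{Z_\nu(s)}&=\E_\zeta\, w\Bigl(\Bigl|\frac{s-\nu y}{\nu}+\frac{\zeta}{\sqrt\nu}\Bigr|\Bigr),\\
\frac{Z_\nu^\psi(s)}{Z_{\nu+n_0}(s+n_0y)}&=L_0(0)\,\E_\zeta\,\tilde w\Bigl(\Bigl|\frac{s-\nu y}{\nu+n_0}+\frac{\zeta}{\sqrt{\nu+n_0}}\Bigr|\Bigr).
\end{align*}
A noncentral chi-squared variable is stochastically increasing in its noncentrality.
Hence the first expression is nonincreasing in $|s-\nu y|$, and the second is nondecreasing.

Suppose that $m=\nu$.
If $|s'-\nu y|\ge|s-\nu y|$, the first expression bounds the ratio by the first term in the lemma.
Otherwise the second expression bounds it by the second term.
If $m<\nu$, apply the case just proved at $s'+\sqrt{\nu-m}\,\zeta$ and average over $\zeta$, using $\E_\zeta e^{\sqrt{\nu-m}\,\theta^\top\zeta}=e^{(\nu-m)|\theta|^2/2}$.
\end{proof}

\begin{lemma}
\label{lem:gauss}
If $t\sim\N(0,mI_d)$ and $m,\nu>0$, then for all $u,v\in\R^d$,
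\[
\E\frac{Z_m(t+u)}{Z_\nu(t+v)}=\Bigl(\frac\nu m\Bigr)^d\exp\Bigl\{-\frac{u^\top v}{m}+\frac{(m+\nu)|u|^2}{2m^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
The ratio times the density of $t$ equals $(\nu/m)^de^{u^\top t/m+|u|^2/2m}$ times the density of $\N(-v,\nu I_d)$.
Integrate over $t$.
\end{proof}

\begin{lemma}
\label{lem:moments}
In the location shift model, $\E\hat V=n\epsilon\theta_H$ and
\[
\E|\hat V|^2\le\E|V|^2\le n\epsilon(d+\Delta^2)+(n\epsilon\Delta)^2.
\]
If $\Delta\le1$, then $\rho(x)\le2\epsilon e^{|x|}$ and
\[
c\,\epsilon(\sqrt n+n\Delta)\le\|\hat V\|_2\le\|\hat V\|_4\le C\epsilon(\sqrt n+n\Delta).
\]
\end{lemma}
\begin{proof}
Given $K$, we have $V\sim\N(K\theta_H,KI_d)$, and $K$ is binomial.
This gives the first claims.
If $\Delta\le1$, then $e^{-|x|-1/2}\le q(x)/f_0(x)\le e^{|x|}$, so $\epsilon e^{-|x|-1/2}\le\rho(x)\le2\epsilon e^{|x|}$.
The independent summands $\rho(X_i)X_i$ therefore have mean $\epsilon\theta_H$, second moment at least $c\epsilon^2$, and fourth moment at most $C\epsilon^4$.
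Hence $\E|\hat V|^2\ge cn\epsilon^2+n(n-1)\epsilon^2\Delta^2$ and $\E|\hat V-\E\hat V|^4\le Cn^2\epsilon^4$.
\end{proof}

\begin{lemma}
\label{lem:slope}
Suppose that $\max\{g_\psi,g_\psi^F\}\ge\eta r^{-d}$ on the ball $\{|\theta|\le r\}$.
Then $T_\psi\ge c\,\eta\min\{1,r|\hat V|\}$, where $c$ depends only on $d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic} and Jensen's inequality,
\begin{equation}
\label{eq:h}
h(\theta):=\ln\frac{\Lambda(\theta)}{\Lambda^F(\theta)}=\ln\E_De^{-A}\ge-\theta^\top\hat V.
\end{equation}
The function $h$ is convex because $-A$ is convex, and $h(0)=0$.
The cap $\mathcal C=\{|\theta|\le r,\ -\theta^\top\hat V\ge r|\hat V|/2\}$ has volume at least $cr^d$.
On this cap,
\[
h(\theta)-h(\theta/2)\ge h(\theta)/2\ge r|\hat V|/4.
\]
Let $\ell=\min\{1,|\ln(g_\psi/g^F_\psi)|\}$.
Since $\ln(g_\psi/g^F_\psi)-h$ is constant, $\ell(\theta)+\ell(\theta/2)\ge\min\{1,r|\hat V|/4\}$ on $\mathcal C$.
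Integrating over $\mathcal C$ gives
\[
(1+2^d)\int_{|\theta|\le r}\ell\ge cr^d\min\{1,r|\hat V|/4\}.
\]
It remains to use $|g_\psi-g_\psi^F|\ge\frac12\ell\max\{g_\psi,g_\psi^F\}$.
\end{proof}

\subsection{The Main Estimate}
\begin{proposition}
\label{prop:main}
Consider either of the following configurations:
\begin{enumerate}
\item[(a)] $N=n$ and $\Psi'=\Psi$;
\item[(b)] $n_0\ge n$, $N=n+an_0$ and $\Psi'=\{u\mapsto u^a\}$, for a fixed $a\in(0,1]$.
\end{enumerate}
Let $U=\sup_{\psi\in\Psi'}U_\psi$, $\delta^2=(|V|^2+K)/N$ and $\varrho=\E\min\{1,\delta^2\}$.
Then, for every $Q$,
\begin{equation}
\label{eq:first}
\E\min\{1,U\}+\varrho\le C\,\E\min\{1,|V|/\sqrt N+K/N\}.
\end{equation}
In the location shift model, with $B$ defined by \eqref{eq:B} for this $N$,
\begin{equation}
\label{eq:second}
\E\min\{1,U\}+\varrho\le CB.
\end{equation}
The constants depend only on $d,c_0,C_0,\lambda$ and, in (b), on $a$.
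\end{proposition}

\begin{proof}
Put $\nu=n+\lambda$.
Let $\beta=3/4$ in (a) and $\beta=1/(1+a)$ in (b).
In (b), the inequality $K\le\beta N$ always holds.
For $F\ge0$, define
\[
J(F)=\sup_{\psi\in\Psi'}\frac{\int F\Lambda_S\psi(L_0)\pi_0}{\int\Lambda^F\psi(L_0)\pi_0},
\]
and note that $J(e^A)=1$.

\emph{Step 1: exponential moments.}
We claim that, on $\{K\le\beta N\}$ and for every $u\in\R^d$,
\begin{equation}
\label{eq:mgf}
\E_SJ(e^{u^\top\theta})\le C\exp\{C(|u||V|+|u|^2)/N\}.
\end{equation}
The bounds on $\pi_0$ give $J(e^{u^\top\theta})\le C\sup_\psi Z_k^\psi(t+u)/Z_\nu^\psi(t+V)$.

In (a), suppose that $k\ge1$ and apply Lemma~\ref{lem:compare}.
Under $\E_S$, we have $t\sim\N(0,kI_d)$ and $t+n_0y\sim\N(0,(k+n_0)I_d)$.
Lemma~\ref{lem:gauss} applies to both terms and yields
\begin{equation}
\label{eq:k}
\E_SJ(e^{u^\top\theta})\le C(\nu/k)^d\exp\{|u||V|/k+\nu|u|^2/k^2\}.
\end{equation}
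This gives \eqref{eq:mgf} when $k\ge n/4$.

In (b), the ratio equals $Z_m(t'+u)/Z_{N+\lambda}(t'+V)$, where $m=k+an_0\ge(1-\beta)N$ and $t'=t+an_0y$.
Each coordinate of $t'$ has variance $k+a^2n_0\in[am,m]$.
The density of $t'$ is thus at most $a^{-d/2}$ times that of $\N(0,mI_d)$, and Lemma~\ref{lem:gauss} again gives \eqref{eq:mgf}.

\emph{Step 2: samples with many outliers.}
We claim that
\begin{equation}
\label{eq:many}
\E[J(1)\one_{\{K>\beta N\}}]\le C\varrho.
\end{equation}
Only (a) needs proof.
If $k\ge1$, then \eqref{eq:k} gives $\E_SJ(1)\le Cn^d$.
Suppose that $k=0$.
Since $\psi(L_0)$ is nonincreasing in $|\theta-y|$, its values outside the unit ball around $y$ are at most its average on that ball.
As $\pi_0$ is a bounded probability density,
\[
\int\psi(L_0)\pi_0\le C\int_{|\theta-y|\le1}\psi(L_0)\le Ce^{-|y|^2/2}Z_1^\psi(y).
\]
Also $e^{-|y|^2/2}Z_{1+n_0}((1+n_0)y)\le Z_{n_0}(n_0y)$.
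Lemma~\ref{lem:compare} therefore gives
\[
J(1)\le C\Bigl\{\nu^{d/2}+\frac{Z_{n_0}(n_0y)}{Z_{\nu+n_0}(n_0y+V)}\Bigr\}.
\]
By Lemma~\ref{lem:gauss}, the last ratio has conditional mean $(1+\nu/n_0)^d$.
So $\E_SJ(1)\le Cn^d$ in this case too.

For $j>n/2$, the ratio of the $\mathrm{Bin}(n,\epsilon)$ and $\mathrm{Bin}(n,1/2)$ masses at $j$ is $(2\epsilon)^{2j-n}\{4\epsilon(1-\epsilon)\}^{n-j}\le2\epsilon$.
Hoeffding's inequality then gives $\Prob(K>3n/4)\le2\epsilon e^{-n/8}$.
Since $\varrho\ge\E K/n=\epsilon$, claim \eqref{eq:many} follows.

\emph{Step 3: linearization.}
Let $G=\{|V|\le\sqrt N,\ K\le\beta N\}$, so that $\Prob(G^c)\le\varrho/\beta$.
Put
\[
F=1-e^A+\one_G\,\theta^\top Ve^A,\qquad\tilde V=\E_D[V\one_G],\qquad\mu^2=J(|\theta|^2e^A).
\]
The variable $\mu$ is determined by $(D,D_0)$, because $\Lambda_Se^A=\Lambda^F$.
By Lemma~\ref{lem:basic}, $\Lambda-\Lambda^F=\E_D[\Lambda_SF]-\theta^\top\tilde V\Lambda^F$.
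Hence
\begin{equation}
\label{eq:split}
U\le\E_DJ(|F|)+|\tilde V|\mu.
\end{equation}

On $G$, write $x=\sqrt N|\theta|$.
Then $A\le x$ and $|A|\le\delta(x+x^2/2)$, since $K/N\le\min\{1,\delta^2\}$.
Moreover $F=\int_0^Ase^s\,ds+e^AK|\theta|^2/2$.
It follows that
\[
|F|\le C\delta^2e^{2x},\qquad|\theta|^2e^A\le Ce^{2x}/N.
\]
Now $e^{2x}\le\sum_ue^{u^\top\theta}$, where $u$ ranges over $\{\pm2\sqrt N\}^d$.
Thus \eqref{eq:mgf} gives
\begin{equation}
\label{eq:onG}
\E_SJ(|F|)\le C\delta^2,\qquad\E_S\mu^2\le C/N\qquad\text{on }G.
\end{equation}
On $G^c$ we use $J(|F|)\le J(1)+1$, together with \eqref{eq:many} and \eqref{eq:mgf} at $u=0$.
Since $\delta^2\le2$ on $G$, we obtain $\E J(|F|)\le C\varrho$.

Next, \eqref{eq:onG} gives $\E[|\tilde V|\mu]\le\E[|V|\one_G\mu]\le C\,\E[|V|\one_G]/\sqrt N$.
Both this quantity and $\varrho$ are bounded by the right side of \eqref{eq:first}.
Together with \eqref{eq:split}, this proves \eqref{eq:first}.

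\emph{Step 4: the location shift model.}
We may assume that $B\le1$.
Note that $n\epsilon/N\le B$.
If $\Delta>1$, then \eqref{eq:second} follows from \eqref{eq:first} and $\E|V|\le n\epsilon(\Delta+\sqrt d)$.

Let $\Delta\le1$.
Lemma~\ref{lem:moments} gives $\varrho\le\E\delta^2\le CB$.
By \eqref{eq:onG} and the Cauchy--Schwarz inequality,
\[
\E\min\{1,|\tilde V|\mu\}\le\Prob(G^c)+C\|\tilde V\|_2/\sqrt N.
\]
We have $|V|\one_{G^c}\le C(|V|^2+K)/\sqrt N$.
The conditional independence in Lemma~\ref{lem:basic} then gives
\[
|\tilde V-\hat V|\le\frac C{\sqrt N}\Bigl\{|\hat V|^2+\sum_i\rho(X_i)(1+|X_i|^2)\Bigr\}.
\]
By Lemma~\ref{lem:moments}, $\|\tilde V\|_2/\sqrt N\le C(B+B^2+n\epsilon/N)\le CB$.
Together with \eqref{eq:split}, this proves \eqref{eq:second}.
\end{proof}

\section{Proofs}

\subsection{Proofs of the Uniform Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The first inequality follows from Lemma~\ref{lem:basic} and \eqref{eq:first} in configuration (a).
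The second follows by taking expectations in
\[
\min\{1,|V|/\sqrt n+K/n\}\le K/n+\sum_{i\in S}\min\{1,|X_i|/\sqrt n\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normalized}]
Write $\psi=\psi_{\alpha,\xi}$.
The two posteriors are proportional to $L\psi(bL_0)\pi_0$ and $L^F\psi(b^FL_0)\pi_0$.
Here $b=\int\Lambda\pi_0/\int\Lambda L_0\pi_0$, and $b^F$ is defined in the same way from $\Lambda^F$.

Let $U=\sup_\Psi U_\psi$ and suppose that $U<1$.
Applying the definition of $U$ to the functions $1$ and $u$ shows that $b/b^F\in[\eta,1/\eta]$, where $\eta=(1-U)/(1+U)$.
The ratio $\psi(bL_0)/\psi(b^FL_0)$ lies between $1$ and $b/b^F$.
Replacing $b$ by $b^F$ in the first posterior therefore moves it by at most $1-\eta\le2U$ in total variation.
After this replacement, the distance to the second posterior is at most $U$, because $\psi(b^F\cdot)\in\Psi$.
Thus $\bar T_{\alpha,\xi}\le3\min\{1,U\}$ in all cases, and \eqref{eq:first} applies.
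\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
Write $\psi=\psi_{\alpha,\xi}$ and $T=T_{\alpha,\xi}$.
The symbol $\asymp$ denotes equality up to constants of the kind allowed in the theorem.
We may assume that $\epsilon>0$.

The variable $\ln\bar L_0+n_0\Ent$ has the law of $(dn_0-\chi^2_{d(n_0-1)})/2$.
By Chernoff's bound, for a sufficiently large $C_1$ the event
\[
\mathcal E=\{|\ln\bar L_0+n_0\Ent|\le n_0|\Ent|/2+C_1\}
\]
satisfies $\Prob(\mathcal E^c)\le\frac12e^{-cn_0}$ for all $n_0\ge1$.
It is independent of $(D,S,y)$.

Suppose that $0<\xi<1$.
Then $\psi(u)\asymp\max\{1,u\}$ for $z>0$ and $\psi(u)\asymp\min\{1,u\}$ for $z<0$.
Hence, on $\mathcal E$,
\begin{equation}
\label{eq:cases}
\begin{array}{lll}
\Ent>0:&\psi(L_0)\asymp L_0^\kappa,&\bar L_0\le C;\\
\Ent<0,\ z>0:&\psi(L_0)\asymp1+L_0,&\bar L_0\ge ce^{n_0|\Ent|/2};\\
\Ent<0,\ z<0:&\psi(L_0)\asymp\min\{1,L_0\},&\bar L_0\ge ce^{n_0|\Ent|/2}.
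\end{array}
\end{equation}
If $z=0$ or $\xi\in\{0,1\}$, then $\psi(L_0)=L_0^\kappa$ exactly.

\begin{proof}[Proof of (i)]
If $\kappa=0$ or $n_0<n$, then $N\le2n$, and \eqref{eq:second} in configuration (a) suffices.
Let $\kappa>0$ and $n_0\ge n$.
If $\psi(u)=u^\kappa$, configuration (b) applies.
There remains the case $0<\xi<1$ and $z\Ent<0$, in which $N=n+n_0\le2n_0$.

Since $\Psi$ is invariant under rescaling of the argument, $\sup_\Psi T_\psi$ depends on $D_0$ only through $y$.
It is thus independent of $\mathcal E$, and configuration (a) gives
\[
\E[T\one_{\mathcal E^c}]\le Ce^{-cn_0}B\sqrt{N/n}\le CB.
\]
Let $U_1$ denote $U_\psi$ for the full-borrowing function $u\mapsto u$.
Configuration (b) gives $\E\min\{1,U_1\}+\varrho\le CB$.
If $\Ent>0$, then $U_\psi\le CU_1$ on $\mathcal E$ by \eqref{eq:cases}, and we are done.

If $\Ent<0$, then $U_\psi\le C(U_1+U')$ on $\mathcal E$, where
\[
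U'=\frac{\int|\Lambda-\Lambda^F|\pi_0}{M_0+M_1},\qquad M_0=\int\Lambda^F\pi_0,\qquad M_1=\int\Lambda^FL_0\pi_0.
\]
The lower bound on $\pi_0$ gives $M_0\ge cN^{-d/2}$ and $M_1\ge cN^{-d/2}L_0(0)$.
Since $\Lambda_S=\Lambda^F$ when $K=0$, Lemma~\ref{lem:basic} gives
\[
U'\le\E_D\Bigl[\one_{\{K\ge1\}}\Bigl(\frac{\int\Lambda_S\pi_0}{\sqrt{M_0M_1}}+\min\Bigl\{1,\sqrt{M_0/M_1}\Bigr\}\Bigr)\Bigr].
\]
We have $\E_S\int\Lambda_S\pi_0=1$, and $\E_SM_0=\int e^A\pi_0\le e^{|V|^2/2}$ when $K\ge1$.
By \eqref{eq:cases} and $\E e^{n_0|y|^2/4}=2^{d/2}$, we also have $\E[L_0(0)^{-1/2}\one_{\mathcal E}]\le Ce^{-N|\Ent|/8}$.
The two samples are independent.
So, for $K\ge1$, the $\E_S$-expectation of $\one_{\mathcal E}$ times the expression in parentheses is at most
\[
CN^{d/2}e^{-N|\Ent|/8}+\min\{1,CN^{d/4}e^{-N|\Ent|/8+|V|^2/4}\}.
\]
This is at most $C/N$ if $|V|^2\le N|\Ent|/4$, and at most $C$ otherwise.
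In both cases it is at most $C\min\{1,\delta^2\}$.
Hence $\E[U'\one_{\mathcal E}]\le C\varrho\le CB$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: the historical factor.}
The event $\mathcal E\cap\{n_0|y|^2\le1\}$ has probability at least $c$.
It suffices to prove the bound conditionally on each $D_0$ in this event, and we fix such a $D_0$.
Put $W=\psi(L_0)/\psi(\bar L_0)\le1$ and $r=\sqrt{|\Ent|/(2N)}$.
We claim that, for each fixed $c_1>0$,
\begin{equation}
\label{eq:W}
W\pi_0\ge c\ \text{ on }\{|\theta|\le r\},\qquad\int e^{-c_1n\omega}W\pi_0\le CN^{-d/2}.
\end{equation}

On the ball, $\pi_0\ge c$ and $W\ge L_0/\bar L_0\ge e^{-1-n_0r^2}$.
This proves the first claim when $\kappa>0$.
When $\kappa=0$, either $W\asymp1$ or the last line of \eqref{eq:cases} applies.
In the latter case $L_0\ge c$ on the ball, because $r^2\le|\Ent|/2$, so again $W\ge c$.

The integral in \eqref{eq:W} is at most $Cn^{-d/2}$ by \eqref{eq:volume}.
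When $\kappa>0$, we also have $W\le Ce^{-\kappa n_0|\theta-y|^2/2}+Ce^{-n_0|\Ent|/2}$, so the integral is at most $Cn_0^{-d/2}$ as well.
This proves \eqref{eq:W}.

\emph{Step 2: the cases $\Delta\le1$ and $n\epsilon\ge1$.}
Apply the Paley--Zygmund inequality to $|\hat V|^2$ if $\Delta\le1$, and to $|\hat V|$ if $\Delta>1$ and $n\epsilon\ge1$.
By Lemma~\ref{lem:moments}, there is a constant $p>0$ with
\[
\Prob(|\hat V|\ge c\sqrt NB)\ge p.
\]
Jensen's inequality gives $\Lambda\ge\exp\{\theta^\top\E_Dt-n|\theta|^2/2\}$, and $\E|\E_Dt|^2\le dn$.
Thus $\Lambda\ge c$ on $\{|\theta|\le r\}$, outside an event of probability $p/4$.

Lemma~\ref{lem:test} applies on $\Theta'=\R^d$, with $\varphi$ the vector of coordinate signs.
With \eqref{eq:W} and Markov's inequality, it shows that $\int\Lambda W\pi_0\le CN^{-d/2}$ outside an event of probability $p/4$.
So with probability at least $p/2$ we have both $|\hat V|\ge c\sqrt NB$ and $g_\psi\ge cN^{d/2}$ on the ball.
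On that event, Lemma~\ref{lem:slope} gives $T\ge c\min\{1,B\}$.

\emph{Step 3: the case $1<\Delta\le\sqrt n$ and $n\epsilon<1$.}
Here
\[
\E\Bigl[\Bigl|\sum_iX_i\Bigr|^2\Bigm|1\in S\Bigr]=dn+\Delta^2\,\E[K^2\mid1\in S]\le(d+5)n.
\]
Hence the event $\mathcal A=\{|\sum_iX_i|^2\le8(d+5)n\}$ satisfies $\Prob(\mathcal A^c\mid1\in S)\le1/8$.
On $\mathcal A$, we have $\Lambda^F\le Ce^{-n|\theta|^2/4}$ everywhere and $\Lambda^F\ge c$ on $\{|\theta|\le r\}$.
By \eqref{eq:W}, $g_\psi^F\ge cN^{d/2}$ on this ball.
Lemma~\ref{lem:slope} then gives $T\ge c\min\{1,|\hat V|/M\}$ on $\mathcal A$, where $M=4(d+2)\sqrt N$.

Let $u=\theta_H/\Delta$.
By symmetry and the Cauchy--Schwarz inequality,
\[
\E[u^\top\hat V\one_{\mathcal A}]=n\epsilon\,\E[u^\top X_1\one_{\mathcal A}\mid1\in S]\ge n\epsilon\Bigl(\Delta-\sqrt{(1+\Delta^2)/8}\Bigr)\ge\frac{n\epsilon\Delta}2.
\]
Lemma~\ref{lem:moments} gives $\E|\hat V|^2\le(d+2)n\epsilon\Delta^2$.
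Using $\min\{1,x\}\ge x-x^2$ and $\Delta\le\sqrt N$, we conclude that
\[
\E T\ge c\Bigl(\frac{n\epsilon\Delta}{2M}-\frac{(d+2)n\epsilon\Delta^2}{M^2}\Bigr)\ge\frac{c\,n\epsilon\Delta}{4M}\ge c'B.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Write $\psi=\psi_{\alpha,\xi}$ and $\ell_m(s,\theta)=\exp\{\theta^\top s-m\Xi(\theta)\}$.
Convexity gives $\Xi(\theta)\ge c_*\min\{|\theta|^2,|\theta|\}$ for some $c_*>0$.
Consequently,
\begin{equation}
\label{eq:envelope}
\ell_m(s,\theta)\le\exp\Bigl\{\frac{|s|^2}{2c_*m}-\frac{c_*m\,\omega(\theta)}2\Bigr\}\qquad\text{whenever }|s|\le c_*m/2.
\end{equation}
Together with $\E\Lambda=1$, this shows that both posteriors are proper with probability tending to one.

\emph{Step 1: the historical factor.}
Put $t_0=\sum_j\tau(Y_j)=O_P(\sqrt{n_0})$ and
\[
\Lambda_0=L_0/L_0(0)=\ell_{n_0}(t_0,\cdot),\qquad W=\psi(L_0)/\psi(L_0(0)).
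\]
We claim that $W/\Lambda_0^\kappa\to1$ in probability, uniformly on a fixed ball around $0$, and that with probability tending to one
\begin{equation}
\label{eq:Wlimit}
W\le C\Lambda_0^\kappa+e^{-cn_0}\qquad\text{on }\Theta.
\end{equation}
This is trivial if $z=0$ or $\xi\in\{0,1\}$.
Otherwise $W=\Lambda_0^\kappa\chi/\chi(0)$, where
\[
\chi=\Bigl(1+\frac{\xi}{1-\xi}L_0^z\Bigr)^{1/z}\ \text{ if }\kappa=0,\qquad
\chi=\Bigl(1+\frac{1-\xi}{\xi}L_0^{-z}\Bigr)^{1/z}\ \text{ if }\kappa=1.
\]
The law of large numbers gives $n_0^{-1}\ln L_0(0)\to-\Ent$.
On a small fixed ball, $|\ln\Lambda_0|\le n_0|\Ent|/2$ with probability tending to one.
By the definition of $\kappa$, it follows that $\chi\to1$ uniformly on this ball.

For \eqref{eq:Wlimit} there are three cases.
If $z<0$, then $\chi\le1$.
If $z>0$ and $\Ent>0$, then $\sup L_0\to0$ by \eqref{eq:envelope}, so $\chi$ is bounded.
If $z>0$ and $\Ent<0$, then $\chi\le C(1+1/L_0)$, so $W\le C\Lambda_0+C/L_0(0)$.

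\emph{Step 2: normal approximation.}
Let $\Gamma_s$ be the probability density proportional to $\ell_n(s,\cdot)W\pi_0$.
We claim that, for any random $s$ that is both $O_P(\sqrt N)$ and $o_P(n)$,
\begin{equation}
\label{eq:normal}
\TV\Bigl(\Gamma_s,\ \N\Bigl(\frac{s+\kappa t_0}N,\frac{I_d}N\Bigr)\Bigr)=o_P(1),\qquad
\frac1{\int\ell_n(s,\cdot)W\pi_0}=O_P(N^{d/2}).
\end{equation}
Indeed, $\ell_n(s,\cdot)\Lambda_0^\kappa=\ell_N(s+\kappa t_0,\cdot)$.
By Step 1, at $\theta=u/\sqrt N$ the unnormalized density equals
\[
(1+o_P(1))\,\pi_0(0)\exp\{u^\top(s+\kappa t_0)/\sqrt N-|u|^2/2\},
\]
uniformly for bounded $u$.

For the tails we use \eqref{eq:Wlimit}.
By \eqref{eq:envelope}, its first term contributes at most $O_P(1)\{N^{-d/2}\int_{|u|>M}e^{-c|u|^2}du+e^{-cN}\}$ to the integral over $|\theta|>M/\sqrt N$.
By \eqref{eq:envelope} and \eqref{eq:volume}, its second term contributes at most $Cn^{-d/2}\exp\{-cn_0+O_P(N/n)\}$.
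This is $o_P(N^{-d/2})$, because $N/n=o(n_0)$.
Letting $M\to\infty$ proves \eqref{eq:normal}.

\emph{Step 3: the contaminated posterior.}
Put $v=\E V$ and $s_0=\sum_i\tau(X_i)-v$.
Then $|v|=n\epsilon\Delta=o(n)$, $s_0=O_P(\sqrt n)$ and $g^F_\psi=\Gamma_{s_0+v}$.
We claim that $\TV(g_\psi,\Gamma_{s_0})=o_P(1)$.

Choose $M_1$ so that $\varphi=\tau\one_{\{|\tau|\le M_1\}}$ has $\int\varphi\tau^\top f_0$ nonsingular.
This matrix is the derivative of $\int\varphi f_\theta$ at $0$, so Lemma~\ref{lem:test} applies on some ball $\{|\theta|\le r\}$ with $r\le1$.
Given $\gamma>0$, intersect the event of that lemma with
\[
\Bigl\{|s_0|\le M\sqrt n,\ \sum_i|\tau(X_i)|^2\le Mn\Bigr\}.
\]
For large $M$, the resulting event $\mathcal A$ has probability at least $1-2\gamma$.

On $\mathcal A\cap\{K\le\eta n\}$, the Cauchy--Schwarz inequality gives $|V|\le n\sqrt{M\eta}$.
For a small fixed $\eta\le1/2$ and large $n$, it follows that $|t|=|s_0+v-V|\le c_*rn/4$.
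Hence $\Lambda_S\le e^{-cn}$ on $\{|\theta|>r\}$.
Also $\E[\Lambda_S\one_{\{K>\eta n\}}]=\Prob(K>\eta n)\le e^{-cn}$, since $\epsilon\to0$.
Combining these bounds with Lemmas~\ref{lem:basic} and~\ref{lem:test} and with \eqref{eq:envelope}, we obtain
\[
b_n(\theta):=\E[|\Lambda(\theta)-\ell_n(s_0,\theta)|\one_{\mathcal A}]\le Ce^{-cn\omega(\theta)}\qquad(\theta\in\Theta).
\]

Along any sequence $\theta=O(n^{-1/2})$,
\[
\ell_n(s_0,\theta)/\Lambda_S(\theta)=\exp\{\theta^\top(V-v)-K\Xi(\theta)\}\to1
\]
in probability, because $\E|V-v|^2$ and $\E K$ are $o(n)$.
Along the same sequence, $\E\Lambda_S^2\le e^{n\Xi(2\theta)}$ is bounded, and so is $\ell_n(s_0,\theta)\one_{\mathcal A}$.
Uniform integrability and Lemma~\ref{lem:basic} give $b_n(\theta)\to0$.
With the preceding bound, this shows that $b_n\le o(1)e^{-cn\omega/2}$ uniformly on $\Theta$.

By \eqref{eq:volume}, \eqref{eq:envelope} and \eqref{eq:Wlimit}, we have $\int e^{-cn\omega/2}W\pi_0=O_P(N^{-d/2})$.
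Apply Markov's inequality conditionally on $D_0$, and then let $\gamma\to0$.
This gives
\[
\int|\Lambda-\ell_n(s_0,\cdot)|W\pi_0=o_P(N^{-d/2}).
\]
The claim now follows from \eqref{eq:normal} and the inequality in the proof of Lemma~\ref{lem:basic}.

\emph{Step 4: conclusion.}
We have shown that $T_{\alpha,\xi}=\TV(\Gamma_{s_0},\Gamma_{s_0+v})+o_P(1)$.
By passing to subsequences, we may assume that $|v|/\sqrt N$ is bounded or tends to infinity.
If it is bounded, \eqref{eq:normal} applies to both densities.
The two normal distributions are at distance $2\Phi(|v|/(2\sqrt N))-1$, as required.

Otherwise, fix $x>0$ and put $v'=x\sqrt N\,v/|v|$.
By \eqref{eq:normal}, some half-space $\{v^\top\theta>a\}$ has probability under $\Gamma_{s_0+v'}$ exceeding that under $\Gamma_{s_0}$ by $2\Phi(x/2)-1+o_P(1)$.
The density $\Gamma_{s_0+v}$ is a further exponential tilt in the direction $v$, so it gives this half-space at least as much probability.
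Letting $x\to\infty$ shows that $T_{\alpha,\xi}\to1$ in probability, which agrees with the stated formula.
\end{proof}

\end{document}
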